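# Latent Structured Perceptrons: A Corrected Mistake Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Sun, Matsuzaki, and Li states that the latent structured perceptron makes at most $2M^2/\delta^2$ mistakes on data with margin $\delta$ and feature norm at most $M$. We show that this statement is false, so it has no proof at full strength. We give a short proof, by one telescoping inequality, of the bound $2T^2M^2/\delta^2$, where $T^2$ is a weighted average of the number of latent copies per feature. The proof also covers nonzero initialization. We then show that this bound is optimal, including its constant: with $K\ge2$ latent variables per label, the algorithm can make almost $K$ times as many mistakes as claimed. Finally, we show that a small change to the algorithm recovers the claimed bound, by the same proof.

**Index Terms**—Structured perceptron, latent variable, convergence analysis, mistake bound, counterexample

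## 1 Introduction

Many labeling tasks involve distinctions that the training labels do not record, such as subtypes of a named entity. The latent structured perceptron [1], [2] models them by splitting each label into several latent variables. It is then natural to ask whether the splitting slows down learning.

According to the main theorem of [1] (Theorem 2 there), it does not. For data separable with margin $\delta$, and for any number of latent variables, that theorem asserts

$$\textit{number of mistakes}\le 2M^2/\delta^2. \tag{1}$$

Our aim was a simpler proof of (1). That aim cannot be met, because (1) is false. We therefore determine what is true in its place and prove it as simply as we can. The contributions are as follows:

- We give a short, self-contained proof of the bound $2T^2M^2/\delta^2$. This weaker bound is stated in [1, Theorem 5]. Our proof needs no theory of latent separability, and it accounts for the initial weights.
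- We refute (1) and show that the weaker bound is sharp. The counterexamples use two labels and indicator features. They work for every $K\ge2$, with zero or small random initialization, and with any tie-breaking rule.
- We prove (1) for a modified algorithm in which the latent variables of a label share part of their weights.

## 2 Related Work

We review two proofs of perceptron convergence, and then the earlier analysis of the latent case.

### 2.1 Perceptrons and Structured Perceptrons

Novikoff's proof [3] compares a linear lower bound on the norm of the weights with a square-root upper bound. Collins [4] carried it over to structured classification. Huang et al. [5] observed that it only requires each update to use a wrong output that scores at least as high as the correct one.

A second proof, due to Ridgway [6] and presented by Block and Levin [7], tracks the distance from the weights to a scaled separator. Bauschke and Tung [8] recently extended it to convex inequalities. We use Ridgway's idea and give the calculation in full.

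### 2.2 Latent Structured Perceptrons

The closest work is [1], which extends the conference paper [2]. Its Theorems 4 and 5 obtain $2T^2M^2/\delta^2$ by defining a latent margin, bounding it, and running both halves of Novikoff's argument with the initial weights treated as zero. We borrow from [1] the idea of repeating each coordinate of the separator, and the estimate of the length of an update.

Our upper bound is thus a shorter arrangement of known ideas. We know of no earlier counterexample to (1) and no earlier matching lower bound. None of our proofs relies on a cited result.

## 3 Problem Definition

Each label $y$ has a finite set $\mathcal H(y)$ of latent variables, which we also call *states*. These sets are disjoint, so a latent sequence $\boldsymbol h$ determines a label sequence $\mathrm{Proj}(\boldsymbol h)$.

As in [1], features are sums of indicators, and the $k$th original feature is split into $m_k$ latent features. For the upper bounds we need only

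$$f_{k,j}(\boldsymbol h,\boldsymbol x)\ge0,\qquad \sum_{j=1}^{m_k}f_{k,j}(\boldsymbol h,\boldsymbol x)=f_k(\mathrm{Proj}(\boldsymbol h),\boldsymbol x). \tag{2}$$

We write $\boldsymbol f(\boldsymbol y,\boldsymbol x)$ and $\boldsymbol f(\boldsymbol h,\boldsymbol x)$ for the original and latent feature vectors.

Training starts from a vector $\boldsymbol w^1$, which in [1] is random and close to zero. On an example $(\boldsymbol x,\boldsymbol y^*)$, the algorithm predicts a sequence $\boldsymbol h$ maximizing the score $\boldsymbol w\cdot\boldsymbol f(\boldsymbol h,\boldsymbol x)$, without consulting $\boldsymbol y^*$. A *mistake* occurs if $\mathrm{Proj}(\boldsymbol h)\ne\boldsymbol y^*$. The algorithm then selects $\boldsymbol h^*$ with $\mathrm{Proj}(\boldsymbol h^*)=\boldsymbol y^*$ and updates

$$\boldsymbol w\leftarrow\boldsymbol w+\boldsymbol\Delta,\qquad \boldsymbol\Delta=\boldsymbol f(\boldsymbol h^*,\boldsymbol x)-\boldsymbol f(\boldsymbol h,\boldsymbol x).$$

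*Maximized estimation* selects a highest-scoring such $\boldsymbol h^*$, and *randomized estimation* selects a random one. Claim (1) concerns maximized estimation.

**Definition 1.** *The examples $(\boldsymbol x_i,\boldsymbol y_i^*)$ are separated with margin $\delta>0$ by a unit vector $\boldsymbol U$ if*

$$\boldsymbol U\cdot\boldsymbol f(\boldsymbol y_i^*,\boldsymbol x_i)-\boldsymbol U\cdot\boldsymbol f(\boldsymbol y,\boldsymbol x_i)\ge\delta\quad\text{for all } i \text{ and all }\boldsymbol y\ne\boldsymbol y_i^*.$$

*For such examples we put*

$$M=\max_{i,\boldsymbol y}\|\boldsymbol f(\boldsymbol y,\boldsymbol x_i)\|,\qquad T^2=\sum_k m_kU_k^2,\qquad B=\frac{2T^2M^2}{\delta^2}.$$

## 4 Theoretical Analysis

We first state the upper bound, which holds for both kinds of estimation. We then show that maximized estimation cannot improve on it in the worst case.

### 4.1 Arbitrary Estimation

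**Theorem 1.** *Let the examples be separated with margin $\delta$ by $\boldsymbol U$. For any order of presentation, any number of passes, and any selection of the sequences $\boldsymbol h^*$,*

$$\textit{number of mistakes}\le\left(\sqrt B+\frac{\|\boldsymbol w^1\|}{\sqrt2\,M}\right)^2. \tag{3}$$

*In particular, there are at most $B=2T^2M^2/\delta^2$ mistakes for every $\boldsymbol w^1$ in some ball around zero.*

See Section 6 for the proof.

### 4.2 Maximized Estimation

One training example is enough to contradict (1).

**Example 1.** Take a single token with correct label $+1$, and a single feature, which fires only for the other label $-1$. Then $\boldsymbol U=(-1)$ gives $M=\delta=1$, and (1) allows two mistakes.

Give each label $K$ states. Those of $+1$ always score zero, and those of $-1$ score $w_1,\dots,w_K$. Draw the initial weights independently and uniformly from $(-\rho,\rho)$, where $0<\rho<1$ is arbitrarily small, and present the token repeatedly.

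A mistake occurs as long as some $w_j$ is positive. It subtracts $1$ from the largest weight, making that weight negative. The number of mistakes therefore equals the number of initially positive weights. This exceeds two with probability $1/8$ when $K=3$, and with probability tending to one as $K$ grows.

One might suspect that the failure comes from the random start, or from a feature attached to only one label. The next theorem excludes both explanations.

**Theorem 2.** *Let $K\ge2$ and $0<\varepsilon<1$. There is a sequence $\mathcal D$ of one-token examples, with two labels and $K$ states per label, such that:*

1. *The features are indicators, and every attribute of a token is paired with both labels.*
2. *$\mathcal D$ is separated with a margin $\delta$, with $T^2=K$, and its length is at least $(1-\varepsilon)\,2T^2M^2/\delta^2$.*
3. *Under maximized estimation, with any $\|\boldsymbol w^1\|<1/(2M)$ and any tie-breaking, a mistake on the first example is followed by a mistake on every other example.*

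See Section 6 for the proof.

The condition on the first example is harmless. Let $\mathcal D'$ be $\mathcal D$ with the two labels exchanged. By symmetry it has the same three properties, and the first prediction is wrong for exactly one of the two sequences. Hence, for each such $\boldsymbol w^1$, including zero, and each tie-breaking rule, the algorithm misclassifies all of $\mathcal D$ or all of $\mathcal D'$.

If $\boldsymbol w^1$ and the tie-breaking are random, one of these two fixed sequences is entirely misclassified with probability at least $1/2$. Taking $\varepsilon<1/2$ contradicts (1) for every $K\ge2$.

### 4.3 Interpretations and Discussions

The gap in the proof of (1) lies in inequality (24) of [1]. The latent margin used there holds for *some* correct latent sequence. The inequality applies it to the sequence *selected by the algorithm*, which may be a different one.

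There is a separate problem with [1, Theorem 1], which says that the latent margin is at least $\delta$. Its proof assumes that $\boldsymbol U$ is nonnegative, although its statement does not. In Example 1 the best latent margin is $1/\sqrt K$, while $\delta=1$. Adding nonnegativity as a hypothesis does not rescue (1), as we show after the proof of Theorem 2.

Theorems 1 and 2 together show that the factor $T^2$ is a real cost of splitting the labels. They concern the worst case, and do not conflict with the experiments of [1], where maximized estimation outperformed randomized estimation.

## 5 A Modified Training Method

The factor $T^2$ arises because each state may have to learn the same separator on its own. This suggests giving each label a weight vector shared by its states, a device familiar from multitask learning [9] and domain adaptation [10]. For $\eta>0$, run the algorithm of Section 3 with the feature vector

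$$\boldsymbol\phi(\boldsymbol h,\boldsymbol x)=\big(\boldsymbol f(\mathrm{Proj}(\boldsymbol h),\boldsymbol x),\ \eta\boldsymbol f(\boldsymbol h,\boldsymbol x)\big).$$

By (2), the model represents exactly the same scoring functions as before.

**Theorem 3.** *On examples separated with margin $\delta$, the modified algorithm makes at most $2(1+\eta^2)M^2/\delta^2$ mistakes for all sufficiently small $\boldsymbol w^1$. If $\eta>0$ is also sufficiently small, it satisfies (1). The smallness conditions do not depend on the number of states.*

See Section 6 for the proof.

## 6 Proofs and Derivations

We prove the three theorems in order. The proof of Theorem 1 is independent of the longer construction that follows it.

**Proof of Theorem 1.** Put $V_{k,j}=U_k$, so that $\|\boldsymbol V\|=T$. By (2),

$$\boldsymbol V\cdot\boldsymbol f(\boldsymbol h,\boldsymbol x)=\boldsymbol U\cdot\boldsymbol f(\mathrm{Proj}(\boldsymbol h),\boldsymbol x),\qquad \|\boldsymbol f(\boldsymbol h,\boldsymbol x)\|\le M, \tag{4}$$

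the latter because $\sum_j c_j^2\le(\sum_j c_j)^2$ for nonnegative $c_j$.

At a mistake we thus have $\boldsymbol V\cdot\boldsymbol\Delta\ge\delta$. We also have $\|\boldsymbol\Delta\|^2\le2M^2$, since the two feature vectors are nonnegative, and $\boldsymbol w\cdot\boldsymbol\Delta\le0$, since the prediction has the highest score. With $\boldsymbol z=(2M^2/\delta)\boldsymbol V$, this gives

$$\|\boldsymbol w+\boldsymbol\Delta-\boldsymbol z\|^2-\|\boldsymbol w-\boldsymbol z\|^2=2\boldsymbol w\cdot\boldsymbol\Delta-2\boldsymbol z\cdot\boldsymbol\Delta+\|\boldsymbol\Delta\|^2\le-2M^2.$$

A squared distance cannot become negative, so there are at most $\|\boldsymbol w^1-\boldsymbol z\|^2/(2M^2)$ mistakes. As $\|\boldsymbol z\|=\sqrt{2B}\,M$, the triangle inequality gives (3). For small $\boldsymbol w^1$, the right side of (3) is less than $\lfloor B\rfloor+1$, and the number of mistakes is an integer. □

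**Proof of Theorem 2.** The sequence has two stages. The first drives the algorithm around all its states in a cycle, and uses this to train $K$ sets of attributes, called *keys*. Each key activates one pair of states. The second stage runs the standard perceptron lower bound, with orthogonal examples, once for each pair.

*Notation.* The labels are $\pm1$. A token is a finite set of attributes. For each attribute $c$ and label $y$, one indicator feature fires when the token contains $c$ and the label is $y$. Every $m_k$ equals $K$, so $T^2=K$. Also, $M^2$ is the largest size of a token.

The *column* of an attribute is the vector of its $2K$ weights in $\boldsymbol w-\boldsymbol w^1$, indexed by states. Let $\boldsymbol e(v)$ be the unit vector of state $v$. A mistake with predicted state $h$ and selected correct state $h^*$ adds $\boldsymbol e(h^*)-\boldsymbol e(h)$ to the column of each attribute of the token.

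Summing the columns of a token's attributes gives an *integer score* for each state. It differs from the true score by at most $M\|\boldsymbol w^1\|<1/2$. Every strict inequality between integer scores therefore holds for the true scores too. We use only such inequalities, and "score" below means integer score.

Fix an integer $L>1/\varepsilon$ and a positive even integer $N$, and put

$$n=2K-1,\quad C=4L+3,\quad r=Cn^2,\quad R=r(L-1),\quad S=2K^2r(2L+1).$$

*The first stage.* There are $S$ examples. Example $t$ has label $+1$ for odd $t$ and $-1$ for even $t$. Three disjoint families of attributes are used.

- **Markers.** Each example has one attribute that occurs nowhere else.
- **Links.** For each pair $1\le s<t\le S$ with $t-s<n$, there are $C(n-t+s)$ attributes that occur in examples $s$ and $t$ only.
- **Keys.** There are disjoint sets $Q_1,\dots,Q_K$ of $r$ attributes each. Divide the stage into $Kr(2L+1)$ cycles of $2K$ consecutive examples, and allot $2L+1$ cycles exclusively to each key attribute. An attribute of $Q_j$ occurs at position $2j-1$ in all of its cycles, and at position $2j$ in $L+1$ of them.

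Each example contains at most one key attribute, so its size is at most $Cn(n-1)+2\le r$.

Suppose the first example is a mistake, with predicted state $v_0$ and selected state $v_1$. We claim that each example $t\le S$ is a mistake, with predicted state $v_{t-1}$ and a selected state $v_t$ that differs from every $v_s$ with $\max(0,t-n)\le s<t$.

This holds for $t=1$. Let $t\ge2$ and assume it for all earlier examples. There are only $n+1=2K$ states, so the sequence $v_0,\dots,v_{t-1}$ satisfies $v_s=v_{s-2K}$ whenever $2K\le s<t$. Consequently, a key attribute has so far received at most $2L+1$ copies of $\boldsymbol e(v_{2j-1})-\boldsymbol e(v_{2j-2})$ and at most $L+1$ copies of $\boldsymbol e(v_{2j})-\boldsymbol e(v_{2j-1})$, for one $j$. Its entries lie in $[-(2L+1),2L+1]$. It therefore changes any difference of scores by less than $C$.

The marker of example $t$ and its links to later examples have zero columns. With $p=\max(0,t-n)$, its links to earlier examples contribute

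$$\begin{aligned}
&C\sum_{s=p+1}^{t-1}(n-t+s)\big[\boldsymbol e(v_s)-\boldsymbol e(v_{s-1})\big]\\
&\qquad=C\Big[(n-1)\boldsymbol e(v_{t-1})-\sum_{s=p+1}^{t-2}\boldsymbol e(v_s)-(n-t+p+1)\boldsymbol e(v_p)\Big].
\end{aligned}$$

The states $v_p,\dots,v_{t-1}$ are distinct, and $n-t+p+1\ge1$. So the links give at least $C$ to $v_{t-1}$, at most $-C$ to each of $v_p,\dots,v_{t-2}$, and zero to all other states. The key attribute cannot close these gaps.

Thus $v_{t-1}$ is predicted, and it has the wrong label. The list $v_p,\dots,v_{t-1}$ has at most $2K-1$ terms, alternates in label, and ends with the wrong label. It therefore omits some state of the correct label. Such a state beats every correct state on the list, so $v_t$ is not on the list. This proves the claim.

Write $a_j=v_{2j-1}$ and $b_j=v_{2j}$ for $1\le j\le K$, and $b_0=v_0=b_K$. The $a_j$ are the states of $+1$, and the $b_j$ are those of $-1$. At the end of the stage, every attribute of $Q_j$ has the column

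$$L\,\boldsymbol e(a_j)+(L+1)\,\boldsymbol e(b_j)-(2L+1)\,\boldsymbol e(b_{j-1}). \tag{5}$$

Here $b_{j-1}\ne b_j$ because $K\ge2$.

*The second stage.* Take disjoint sets $P_1,\dots,P_N$ of $R$ new attributes each. There are $K$ rounds. Round $j$ presents the tokens $Q_j\cup P_i$ for $i=1,\dots,N$, with label $+1$ for odd $i$ and $-1$ for even $i$. These tokens have size $r+R=rL$, so $M^2=rL$.

We claim that each example of round $j$ is a mistake, with update $\boldsymbol e(a_j)-\boldsymbol e(b_j)$ for odd $i$ and the opposite update for even $i$. Assume this for all earlier examples of the stage. Every attribute of $P_i$ then has the column

$$\pm\sum_{l<j}\big[\boldsymbol e(a_l)-\boldsymbol e(b_l)\big].$$

So $P_i$ contributes zero to $a_j$ and $b_j$, and at most $R$ to any other state.

The earlier updates to $Q_j$ in this round cancel in pairs, with one left over when $i$ is even. By (5), the scores of $(a_j,b_j)$ are

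$$(rL,\ rL+r)\ \text{ for odd } i,\qquad (rL+r,\ rL)\ \text{ for even } i.$$

Every other state scores at most $R<rL$. Hence the wrong member of the pair is predicted and the correct member is selected, as claimed. All $S+KN$ examples are therefore mistakes.

*The margin.* Define a vector $\boldsymbol u$ on the attributes as follows. On a marker it equals the label of that marker's example. On $P_i$ it equals $(-1)^{i+1}/R$. Elsewhere it is zero. Then $\|\boldsymbol u\|^2=S+N/R$, and the sum of $\boldsymbol u$ over any training token equals that token's label.

Give the feature $(c,y)$ the weight $yu_c/(\sqrt2\|\boldsymbol u\|)$. This defines a unit vector $\boldsymbol U$ that separates the examples with margin $\delta=\sqrt2/\|\boldsymbol u\|$. Since $S$ and $r$ do not depend on $N$,

$$\frac{S+KN}{2M^2/\delta^2}=\frac{S+KN}{rLS+NL/(L-1)}\longrightarrow K\Big(1-\frac1L\Big)\qquad(N\to\infty). \tag{6}$$

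The limit exceeds $(1-\varepsilon)K$, so any sufficiently large even $N$ completes the construction. □

**Derivation for nonnegative separators.** On the same data, give the feature $(c,y)$ the weight $\max(yu_c,0)/\|\boldsymbol u\|$. This is a nonnegative unit separator with margin $1/\|\boldsymbol u\|$. The limit in (6) becomes $K(1-1/L)/2$, which exceeds one for $K\ge3$ and $L\ge4$. So (1) also fails when $\boldsymbol U$ is required to be nonnegative.

**Proof of Theorem 3.** The vectors $\boldsymbol\phi(\boldsymbol h,\boldsymbol x)$ are nonnegative. They satisfy (4) with the unit vector $\boldsymbol V=(\boldsymbol U,\boldsymbol 0)$ and with $M_\eta=\sqrt{1+\eta^2}\,M$ in place of $M$. The proof of Theorem 1 therefore bounds the number of mistakes by

$$\left(\frac{\sqrt2\,M_\eta}{\delta}+\frac{\|\boldsymbol w^1\|}{\sqrt2\,M_\eta}\right)^2.$$

This expression does not involve the number of states. It is less than $\lfloor2M_\eta^2/\delta^2\rfloor+1$ for small $\boldsymbol w^1$, and less than $\lfloor2M^2/\delta^2\rfloor+1$ when $\eta$ is small as well. Both assertions follow because the number of mistakes is an integer. □

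## 7 Conclusions and Future Work

The bound $2M^2/\delta^2$ does not hold for the latent structured perceptron. The correct bound is $2T^2M^2/\delta^2$. It follows from one inequality for a squared distance, and it is asymptotically attained under maximized estimation for every $K\ge2$. Sharing weights among the states of a label recovers the original bound.

Our lower bound uses only state features. With edge features, $T^2$ can be as large as $K^2$, and we have not determined whether the bound remains sharp in that case. We have also not tested how weight sharing affects accuracy.
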